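# Solidarity of Gibbs samplers: a single observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random and deterministic scans of a Gibbs sampler with $d$ components either all have a spectral gap or all lack one. We ask whether this solidarity holds for each observable separately.

We prove that $L^2$ decay of an observable at rate $n^{-\alpha}$ always passes from one scan to the others if and only if $\alpha<1/2$, or $\alpha=1/2$ and $d=2$. The accumulated squared errors of a deterministic and a random scan differ by a factor of order at most $(\log n)^{1-2/d}$. Gaussian targets attain this order in both directions. The proof rests on a sharp quantitative form of Kato's square root estimate.

As a consequence, squared errors of order $n^{-1}(\log n)^{-\beta}$ under a deterministic scan guarantee the central limit theorem if and only if $\beta>2-2/d$. As $d$ grows, this threshold moves from the Kipnis–Varadhan value $1$ for reversible chains to the Maxwell–Woodroofe value $2$ for general ones.

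## 1. Introduction

A Gibbs sampler explores a distribution $\pi$ on $\mathcal X_1\times\dots\times\mathcal X_d$ by redrawing one component at a time from its conditional law. Write $P_i$ for the update of component $i$. A *deterministic scan* is a product $T=P_{\sigma(d)}\cdots P_{\sigma(1)}$, where $\sigma$ is a permutation. A *random scan* is a mixture $R=\sum_iw_iP_i$ with positive weights. Random scans are reversible, while deterministic scans in general are not.

Chlebicka, Łatuszyński and Miasojedow (2025) proved a solidarity principle: an $L^2(\pi)$ spectral gap for one scan forces a gap for every scan. They deduced that, given a gap, deterministic scans obey the central limit theorem (CLT) under the same conditions as reversible chains.

The gap, however, describes the worst function, whereas a simulation is usually run to estimate a particular one. When there is no gap, some functions still converge quickly, and the principle does not say whether they are the same for all scans. This suggests the following question.

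*If a given observable converges at a certain rate under one scan, how fast must it converge under the others?*

Throughout, $f\in L^2(\pi)$ has mean zero and $\|\cdot\|$ is the $L^2(\pi)$ norm. The answer depends on the rate and, at one critical rate, on the number of components.

**Theorem 1.1.** *Let $d\ge2$, let $U,U'$ be two scans with the same target, and suppose that $\|U^nf\|=O(n^{-\alpha})$.*

1. *If $0<\alpha<1/2$, or if $\alpha=1/2$ and $d=2$, then $\|U'^nf\|=O(n^{-\alpha})$.*
2. *If $\alpha=1/2$ and $d\ge3$, then $\|U'^nf\|=O\big(n^{-1/2}(\log n)^{1-1/d}\big)$. The exponent $1-1/d$ cannot be lowered.*
3. *If $\alpha>1/2$, then $\|U'^nf\|=O(n^{-1/2})$. The exponent $1/2$ cannot be raised, even when $Uf=0$.*

The adjoint of a scan is a scan. The upper bounds therefore also apply to the $L^2$ distance to $\pi$ from a fixed initial law with a square integrable density.

The critical case comes from a non-asymptotic comparison of the accumulated squared errors
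$$V_n(U,f)=\sum_{k=0}^{n-1}\|U^kf\|^2 .$$

**Theorem 1.2.** *There is a constant $C$, depending only on $d$ and the weights of $R$, such that for every target, deterministic scan $T$, observable $f\neq0$ and $n\ge2$,*
$$C^{-1}(\log n)^{-(1-2/d)}\le\frac{V_n(T,f)}{V_n(R,f)}\le C(\log n)^{1-2/d}.\tag{1}$$
*Both bounds are sharp. For each $n$ there are a nondegenerate Gaussian target with $d$ blocks and a linear $f$ for which $T$ attains the lower bound and the reversed scan $T^*$ attains the upper bound, up to factors independent of $n$.*

The logarithm in (1) matters because the critical rate is also the borderline for the CLT. Consider the condition
$$\|U^nf\|^2=O\big(n^{-1}(\log n)^{-\beta}\big).\tag{2}$$
For a stationary ergodic reversible chain, (2) gives the CLT when $\beta>1$ (Kipnis and Varadhan, 1986). For a general chain, the criterion of Maxwell and Woodroofe (2000) gives it when $\beta>2$; see Peligrad and Utev (2005) for the optimality of that criterion. Deterministic scans with $d\ge3$ lie strictly between these two classes.

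**Theorem 1.3.** *Let $d\ge2$, and assume that only constants are fixed by all the $P_i$.*

1. *If one deterministic scan satisfies (2) with $\beta>2-2/d$, then $f$ satisfies the CLT under every scan.*
2. *There are a target, a deterministic scan and an $f$ satisfying (2) with $\beta=2-2/d$, such that the CLT for $f$ fails under every scan.*

In particular, the condition $\sum_n\|T^nf\|^2<\infty$, which suffices for reversible chains, does not suffice for a three-component Gibbs sampler. For each $d$, all our counterexamples for Theorems 1.1 and 1.3 use a single target on $\mathbb N^d$ that gives positive mass to every point. Their chains are thus irreducible, aperiodic and positive recurrent.

Our main tool is Theorem 3.1. It measures how far $\|A^{1/2}u\|^2$ can be from $\operatorname{Re}\langle Au,u\rangle$ when the numerical range of $A$ lies in a sector. Kato (1961) proved that the powers $A^s$ and $A^{*s}$ are comparable for $s<1/2$, and McIntosh (1972) showed that this can fail at $s=1/2$. We use Kato's holomorphic family and extract from it an exponent determined by the opening of the sector. Our examples follow McIntosh's idea of combining a lacunary diagonal operator with a Toeplitz operator. We choose the symbol so that the exponent is attained, and realise the resulting operator as a Gibbs sweep.

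The solidarity principle has been developed in several directions. Gaitonde and Mossel (2024) found the sharp order of loss in passing from random to deterministic scan, together with a polynomial converse. Mak and Hobert (2026) treat blocked and collapsed samplers. Kwon, Jones and Qin (2026) and Kwon (2026) treat more general component-wise updates. These are all worst-case comparisons, and give no rate when the gaps vanish. For two components, Qin (2022) applies the theory of two projections, and Gao, Roberts and Wang (2026) obtain subgeometric bounds that are uniform over bounded functions.

The closest results on individual vectors come from the method of alternating projections, which is arbitrarily slow in the absence of a gap (Badea, Grivaux and Müller, 2012). Building on Delyon and Delyon (1999), Badea and Seifert (2016) found, for a fixed order of the projections, dense subspaces with prescribed polynomial rates. Reich and Zalas (2023) proved the optimal rate $n^{-1/2}$ for vectors in $\sum_i\ker P_i$. Part 3 of Theorem 1.1 is close to their result and is included to complete the picture. The CLT under a sector condition goes back to Varadhan (1995). Cuny and Lin (2016) identify the corresponding class of functions with the range of $(I-U)^{1/2}$ under an additional normal dilation hypothesis. To our knowledge, the comparison in Theorem 1.1(1), the sharp logarithmic exponents in Theorems 1.1–1.3, and the angle-dependent exponent in Theorem 3.1 are new.

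Section 2 collects the background. Section 3 proves the bounds in Theorems 1.1 and 1.2, and Section 4 treats the CLT. All sharpness statements are proved in Section 5.

## 2. Preliminaries

**Notation.** We put
$$\theta=1-\frac2d,\qquad \omega_d=\frac\pi2-\frac\pi d,\qquad \Sigma_\omega=\{z\in\mathbb C:|\arg z|\le\omega\}\cup\{0\},$$
so that $\theta=2\omega_d/\pi$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $d$, the weights and any fixed exponents, unless stated otherwise.

**Gibbs samplers.** The update $P_i$ is conditional expectation given all components other than the $i$th. It is an orthogonal projection on $L^2(\pi)$, and on the subspace $L^2_0(\pi)$ of centred functions. In Sections 2 and 3 we use nothing else, so $P_1,\dots,P_d$ may be any orthogonal projections on a complex Hilbert space $H$. Real spaces are complexified. We write $Q_i=I-P_i$ and, after relabelling, $T=P_d\cdots P_1$.

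For $n\ge1$ let $r=r_n=n/(n+1)$. Since $e^{-1}\le r^n\le1/2$ and $\|U^kf\|$ is nonincreasing in $k$,
$$V_n(U,f)\asymp\sum_{k\ge0}r^{2k}\|U^kf\|^2 .\tag{3}$$

**Numerical range.** Let $W(B)=\{\langle Bu,u\rangle:\|u\|=1\}$. Crouzeix and Palencia (2017) proved that $W(B)$ is a complete $(1+\sqrt2)$-spectral set for every bounded operator $B$. In particular, for polynomials $p_1,\dots,p_m$,
$$\sum_k\|p_k(B)u\|^2\le(1+\sqrt2)^2\,\|u\|^2\sup_{z\in W(B)}\sum_k|p_k(z)|^2.\tag{4}$$

We call a contraction $B$ *Stolz* with constant $c$ if $|1-z|\le c(1-|z|^2)$ on $W(B)$. Then $B^*$ and the restrictions of $B$ to invariant subspaces are Stolz with constant $c$. For $0<r<1$, the operator $rB$ is Stolz with constant $c+1$. The next lemma is known; see Badea and Seifert (2016) and Le Merdy (2014).

**Lemma 2.1.** *Let $B$ be Stolz. With constants depending only on $c$, we have $\|B^n(I-B)\|\lesssim1/(n+1)$. If also $\|B\|<1$, then*
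$$\sum_{k\ge0}\|B^kg\|^2\asymp\|(I-B)^{-1/2}g\|^2 .$$

*Proof.* The first bound is (4) for $z^n(1-z)$.

Let $A=I-B$. Apply (4) to finitely many of the functions $z^k(1-z)^{1/2}$, approximated by their Taylor polynomials. This gives $\sum_k\|B^kA^{1/2}u\|^2\lesssim\|u\|^2$, and likewise for $B^*$. Since $I=\sum_kB^{2k}(I-B^2)$,
$$\|u\|^2=\sum_k\big\langle B^kA^{1/2}u,\,B^{*k}A^{*1/2}(I+B^*)u\big\rangle\lesssim\Big(\sum_k\|B^kA^{1/2}u\|^2\Big)^{1/2}\|u\|.$$
Take $u=A^{-1/2}g$. ∎

**Geometry.** We compare the scans through quantities that do not involve any scan:
$$\mathcal E(u)=\sum_{i=1}^d\|Q_iu\|^2,\qquad\|u\|_n^2=\mathcal E(u)+\frac{\|u\|^2}n,\qquad N_n(f)=\sup_{u\ne0}\frac{|\langle f,u\rangle|^2}{\|u\|_n^2}.$$
The norms $N_n^{1/2}$ increase with $n$ and satisfy
$$\|f\|^2/(d+1)\le N_n(f)\le n\|f\|^2.$$
The limit $N_\infty(f)\in[0,\infty]$ is the least constant $N$ such that $|\langle f,u\rangle|^2\le N\mathcal E(u)$ for all $u$.

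The following estimates are standard for products of projections; compare Badea, Grivaux and Müller (2012) and Reich and Zalas (2023).

**Lemma 2.2.** *Every scan $U$ is Stolz and satisfies*
$$|\langle(I-U)u,v\rangle|\lesssim\mathcal E(u)^{1/2}\mathcal E(v)^{1/2},\tag{5}$$
$$\mathcal E(u)\lesssim\|u\|^2-\|Uu\|^2\le2\operatorname{Re}\langle(I-U)u,u\rangle,\tag{6}$$
$$\mathcal E(U^nu)\lesssim\|u\|^2/(n+1).\tag{7}$$

*Proof.* The second inequality in (6) says that $\|u-Uu\|^2\ge0$. For a random scan, (5) and (6) follow from $I-R=\sum_iw_iQ_i$ and $0\le R\le I$.

For $T$, put $u_0=u$ and $u_i=P_iu_{i-1}$. The decomposition $u-u_i=Q_iu+P_i(u-u_{i-1})$ is orthogonal, so $\|u-u_i\|^2\le\mathcal E(u)$ by induction. Now (5) follows from
$$\langle(I-T)u,v\rangle=\sum_i\langle u_{i-1}-u_i,Q_iv\rangle.$$
Also,
$$\|Q_iu\|^2\le\|u-u_i\|^2\le d\sum_j\|u_{j-1}-u_j\|^2=d(\|u\|^2-\|Tu\|^2),$$
which gives (6).

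If $\|u\|=1$ and $z=\langle Uu,u\rangle$, then $|1-z|\lesssim\mathcal E(u)\lesssim1-\|Uu\|^2\le1-|z|^2$. Thus $U$ is Stolz. Finally, (7) follows by applying (6) to $U^nu$ and using Lemma 2.1. ∎

**Lemma 2.3.** *For a scan $U$, let $w=(n^{-1}+I-U)^{-1}f=r\sum_{k\ge0}r^kU^kf$. Then*
$$N_n(f)\asymp\|w\|_n^2\asymp\operatorname{Re}\langle f,w\rangle.\tag{8}$$
*Consequently,*
$$V_n(R,f)\asymp N_n(f),\qquad N_n(f)^2\lesssim V_n(T,f)\,V_n(T^*,f).\tag{9}$$

*Proof.* By (5), $|\langle f,u\rangle|\lesssim\|w\|_n\|u\|_n$ for all $u$. By (6),
$$\|w\|_n^2\lesssim\operatorname{Re}\langle f,w\rangle\le N_n(f)^{1/2}\|w\|_n.$$
Together these give (8).

The first part of (9) follows from the spectral theorem, because $\sum_{k<n}\lambda^{2k}\asymp(n^{-1}+1-\lambda)^{-1}$ on $[0,1]$. For the second, insert $|\langle f,T^kf\rangle|\le\|T^{*\lfloor k/2\rfloor}f\|\,\|T^{\lfloor k/2\rfloor}f\|$ in the series for $\langle f,w\rangle$, and use Cauchy–Schwarz and (3). ∎

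## 3. Decay of an observable under different scans

The logarithm in (1) comes from the following estimate.

**Theorem 3.1.** *Let $0\le\omega<\pi/2$ and $\kappa\ge3$. Suppose that $W(A)\subset\Sigma_\omega$, $\operatorname{Re}A\ge\kappa^{-1}I$ and $\|A\|\le\kappa$. With $L=2e(4\log\kappa)^{2\omega/\pi}$, every $u$ satisfies*
$$L^{-1}\operatorname{Re}\langle Au,u\rangle\le\|A^{1/2}u\|^2\le(1+\tan\omega)^2L\operatorname{Re}\langle Au,u\rangle .$$

To apply it we need the exact angle of a sweep. The angle $\omega_d$ is obtained only after restricting $T$ to the range of its last projection. For the numerical ranges of unrestricted products, see Swartworth et al. (2023).

**Lemma 3.2.** *Let $K$ be the restriction of $T$ to $M=\operatorname{Im}P_d$. Then $W(I-K)\subset\Sigma_{\omega_d}$.*

*Proof.* Let $u\in M$, $u_0=u$ and $u_i=P_iu_{i-1}$. Put $x=(u_1,\dots,u_{d-1},u)\in H^d$, and let $\mathsf S$ be the cyclic shift, $(\mathsf Sx)_i=x_{i-1}$. Since $u_i-u_{i-1}\perp u_i$,
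$$\langle(I-\mathsf S)x,x\rangle=\langle u-u_{d-1},u\rangle=\langle(I-K)u,u\rangle.$$
The operator $I-\mathsf S$ is normal, and its eigenvalues $1-e^{2\pi ik/d}$ lie in the convex cone $\Sigma_{\omega_d}$. ∎

Away from the critical rate, a simpler inequality is enough.

**Lemma 3.3.** *For any two scans $U,U'$,*
$$\sqrt n\,\|U'^nf\|\lesssim N_n(f)^{1/2}\lesssim\sum_{k=0}^{n-1}\frac{\|U^kf\|}{\sqrt{k+1}} .\tag{10}$$

*Proof.* By (7) for the adjoint of $U'$,
$$|\langle U'^nf,v\rangle|\le N_n(f)^{1/2}\|(U'^*)^nv\|_n\lesssim N_n(f)^{1/2}n^{-1/2}\|v\|.$$
This is the first inequality.

For the second, write $f=U^nf+\sum_{k<n}(I-U)U^kf$. By (5) and (7),
$$N_n(f)^{1/2}\lesssim\sqrt n\|U^nf\|+\sum_{k<n}\mathcal E(U^kf)^{1/2}\lesssim\sqrt n\|U^nf\|+\sum_{k<n}\frac{\|U^{\lfloor k/2\rfloor}f\|}{\sqrt{k+1}}.$$
Both terms are bounded by a multiple of the sum in (10). ∎

*Proof of Theorem 3.1.* If $\omega=0$, then $A$ is self-adjoint and the claim is immediate. Let $\omega>0$.

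The spectrum of $A$ lies in the open right half-plane. Hence $A^z=\exp(z\log A)$ is entire in $z$, and $(A^z)^*=(A^*)^{\bar z}$. For $0<s<1$,
$$A^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{-s}(t+A)^{-1}\,dt.$$
Having numerical range in $\Sigma_\omega$ is preserved by inversion and by positive combinations. Therefore $W(A^s)\subset\Sigma_\omega$ for $-1<s<1$.

The same formula and the bound $\|(t+A)^{-1}\|\le(t+\kappa^{-1})^{-1}$ give $\|A^{-s}\|\le\kappa^s$ for $0<s<1$. Since $\operatorname{Re}A^{-1}\ge\kappa^{-3}I$, they also give $\|A^s\|\le\kappa^{3s}$.

Put $\Phi(z)=A^z(A^*)^{-z}$. Fix a unit vector $v$ and let $\varphi(z)=\langle\Phi(z)v,v\rangle$. With $u=(A^*)^{-z}v$,
$$\varphi(z)=\langle A^zu,(A^*)^zu\rangle=\langle A^{2\operatorname{Re}z}u,u\rangle.$$
Thus $\varphi$ maps the strip $|\operatorname{Re}z|<1/2$ holomorphically into $\Sigma_\omega$, with $\varphi(0)=1$. By the open mapping theorem its values lie in the interior of the sector, so $\varphi^{\pi/(2\omega)}$ has positive real part.

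The map $z\mapsto\tan(\pi z/2)$ sends the strip conformally onto the unit disc. For $z=1/2-\delta$ with $0<\delta<1/2$, the Schwarz lemma therefore yields
$$|\varphi(z)|^{\pi/(2\omega)}\le\frac{1+\tan(\pi z/2)}{1-\tan(\pi z/2)}=\cot\frac{\pi\delta}2\le\frac1\delta .$$
The norm of an operator is at most twice its numerical radius, so $\|\Phi(1/2-\delta)\|\le2\delta^{-2\omega/\pi}$. Taking $\delta=1/(4\log\kappa)$, we obtain
$$\|\Phi(1/2)\|=\|A^\delta\,\Phi(1/2-\delta)\,(A^*)^{-\delta}\|\le2\kappa^{4\delta}\delta^{-2\omega/\pi}=L .$$
Hence $\|A^{1/2}u\|\le L\|A^{*1/2}u\|$ for all $u$, and the same holds with $A$ and $A^*$ exchanged.

Write $a(u)=\operatorname{Re}\langle Au,u\rangle$. Then
$$a(u)\le\|A^{1/2}u\|\,\|A^{*1/2}u\|\le L\min\big(\|A^{1/2}u\|^2,\|A^{*1/2}u\|^2\big),$$
which contains the lower bound.

The sector condition gives $|\langle Au,v\rangle|\le(1+\tan\omega)a(u)^{1/2}a(v)^{1/2}$. Choose $v=(A^*)^{-1/2}A^{1/2}u$. Then $\langle Au,v\rangle=\|A^{1/2}u\|^2$, while $a(v)\le L\|A^{1/2}u\|^2$ by the last display. The upper bound follows. ∎

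*Proof of inequality (1).* Let $K$ and $M$ be as in Lemma 3.2, and put $g=Tf\in M$. By (5), $N_n(f-g)\lesssim\|f\|^2$. Since also $\|f\|^2\lesssim N_n(f)$,
$$N_n(f)\asymp\|f\|^2+N_n(g).\tag{11}$$

Let $A=I-rK$, acting on $M$. By (3) and Lemma 2.1,
$$V_n(T,f)\asymp\|f\|^2+\|A^{-1/2}g\|^2=\|f\|^2+\sup_{0\ne u\in M}\frac{|\langle g,u\rangle|^2}{\|A^{*1/2}u\|^2}.\tag{12}$$
By Lemma 3.2, Theorem 3.1 applies to $A^*$ with $\omega=\omega_d$ and $\kappa=n+1$. By (5) and (6), $\operatorname{Re}\langle Au,u\rangle\asymp\|u\|_n^2$ on $M$. The supremum in (12) is therefore within a factor $O((\log n)^\theta)$, in each direction, of
$$\sup_{0\ne u\in M}\frac{|\langle g,u\rangle|^2}{\|u\|_n^2}.$$

This last quantity is comparable to $N_n(g)$. Indeed, for $u\in H$ we have $\langle g,u\rangle=\langle g,P_du\rangle$, and $\|P_du\|_n\lesssim\|u\|_n$ because $\|Q_iP_du\|\le\|Q_iu\|+\|Q_du\|$. Now (11), (12) and (9) give (1). ∎

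*Proof of the upper bounds in Theorem 1.1.* For $\alpha\ne1/2$ they follow from (10). If $\alpha=1/2$, then $V_n(U,f)=O(\log n)$. By (1) and (9), $N_n(f)=O((\log n)^{2-2/d})$, and the first inequality in (10) gives the bound in part 2.

It remains to treat $d=2$ and $\alpha=1/2$. By symmetry, it suffices to show that $T=P_2P_1$ has this rate if and only if an arbitrary random scan $R$ has it. Since $N_n(Q_2f)\le\|f\|^2$, (10) shows that $Q_2f$ has rate $n^{-1/2}$ under every scan. So we may assume that $f\in M=\operatorname{Im}P_2$.

The operator $K=T|_M$ is a positive self-adjoint contraction. Let $\mu_K$ and $\mu_R$ be the spectral measures of $f$ for $K$ and $R$. For either operator, the rate $n^{-1/2}$ is equivalent to $\mu[1-\delta,1]=O(\delta)$.

The operator $R(I-R)=w_1w_2(P_1-P_2)^2$ preserves $M$ and acts there as $w_1w_2(I-K)$. Hence, for small $\delta$,
$$\mu_K\Big[1-\frac{\delta(1-\delta)}{w_1w_2},\,1\Big]=\mu_R[0,\delta]+\mu_R[1-\delta,1].$$
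Finally, $v=\mathbf 1_{[0,\delta]}(R)f$ satisfies
$$\|v\|^2=\langle P_2v,f\rangle\le\big(\langle Rv,v\rangle/w_2\big)^{1/2}\|f\|\le(\delta/w_2)^{1/2}\|v\|\,\|f\|.$$
Thus $\mu_R[0,\delta]=O(\delta)$, and the two conditions are equivalent. ∎

## 4. The central limit theorem without a spectral gap

Let $(X_k)$ be the stationary chain with transition operator $U$, let $f$ be real, and put $S_n(f)=\sum_{k<n}f(X_k)$. We say that the CLT holds if $n^{-1/2}S_n(f)$ converges in law to $\mathcal N(0,\sigma^2)$ for some $\sigma^2\in[0,\infty)$. Under the assumption of Theorem 1.3, (6) shows that the chain is ergodic.

The first part of the next lemma is the usual sector condition argument (Varadhan, 1995; Cuny and Lin, 2016). The second part will let us conclude that the CLT itself fails in our examples.

**Lemma 4.1.** *If $N_\infty(f)<\infty$, then the CLT holds under every scan. Conversely, suppose that $\pi$ gives positive mass to every point of $\mathbb N^d$ and that the CLT holds under some scan. Then $N_\infty(f)<\infty$.*

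*Proof.* With $w$ as in Lemma 2.3,
$$S_n(f)=\frac{S_n(w)}n+w(X_0)-w(X_n)+\sum_{k<n}\big(w(X_{k+1})-Uw(X_k)\big).$$
The last sum is a martingale with variance $n(\|w\|^2-\|Uw\|^2)\lesssim n\mathcal E(w)$. By (8),
$$\mathbb E\,S_n(f)^2\lesssim nN_n(f).\tag{13}$$

Suppose that $N_\infty(f)<\infty$, and complete $L^2_0(\pi)$ in the norm $\mathcal E^{1/2}$. On this space the form $\langle(I-U)u,v\rangle$ is bounded and coercive, and $f$ defines a bounded functional. Solve the corresponding equation by the Lax–Milgram lemma, and approximate the solution by $v_j\in L^2_0(\pi)$. Then $N_\infty(f-(I-U)v_j)\to0$.

Each $(I-U)v_j$ satisfies the CLT, by the CLT for stationary ergodic martingale differences. By (13), the normalised sums approximate $n^{-1/2}S_n(f)$ in $L^2$, uniformly in $n$. Hence $f$ satisfies the CLT.

For the converse, fix a state $o$, let $\tau=\min\{k\ge1:X_k=o\}$, and put $Y=\sum_{k<\tau}f(X_k)$. We use the regenerative criterion (Chen, 1999; Bednorz, Łatuszyński and Latała, 2008): for an irreducible, aperiodic, positive recurrent chain and a centred $f\in L^2(\pi)$, the CLT holds if and only if $\mathbb E_oY^2<\infty$.

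Put $\hat f(x)=\mathbb E_xY$. We have $\mathbb E_o\sum_{k<\tau}|f(X_k)|=\pi(|f|)/\pi(o)$. By irreducibility, it follows that $\hat f$ and $U|\hat f|$ are finite everywhere. Moreover, $\hat f(o)=0$ and $\hat f-U\hat f=f$. Summing the squared increments of the Doob martingale of $Y$ gives
$$\pi(o)\,\mathbb E_oY^2=\sum_{x,y}\pi(x)U(x,y)\big(\hat f(y)-\hat f(x)+f(x)\big)^2.$$
Since $f\in L^2(\pi)$, the sum $\sum_{x,y}\pi(x)U(x,y)(\hat f(y)-\hat f(x))^2$ is finite.

Let $\hat f_j$ be $\hat f$ truncated at $\pm j$. Truncation does not increase this sum, which for $\hat f_j$ equals $2\langle(I-U)\hat f_j,\hat f_j\rangle$. So $\sup_j\mathcal E(\hat f_j)<\infty$ by (6). For finitely supported $u$, dominated convergence and (5) give
$$|\langle f,u\rangle|=\lim_j|\langle(I-U)\hat f_j,u\rangle|\lesssim\sup_j\mathcal E(\hat f_j)^{1/2}\,\mathcal E(u)^{1/2}.$$
Such $u$ are dense in $L^2(\pi)$, so $N_\infty(f)<\infty$. ∎

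*Proof of Theorem 1.3(1).* Here constants may also depend on $f$. Let $T$ satisfy (2), and put
$$G_m=(I+m(I-T))^{-1}=\frac1{m+1}\sum_{k\ge0}r_m^kT^k.$$
This is a contraction commuting with $T$. By (2), $\|G_mf\|^2\lesssim m^{-1}(\log m)^{-\beta}$. Therefore
$$V_{m^2}(T,G_mf)\le m\|G_mf\|^2+\sum_{m\le k<m^2}\|T^kf\|^2\lesssim(\log m)^{1-\beta}.$$

For any $g$ we have $(I-G_n)g=(I-T)(n^{-1}+I-T)^{-1}g$. So (5) and (8) give $N_\infty((I-G_n)g)\lesssim N_n(g)$. Also, $G_m-G_{m^2}=(1-1/m)(I-G_{m^2})G_m$. Combining these facts with (1) and (9),
$$N_\infty(G_mf-G_{m^2}f)\lesssim N_{m^2}(G_mf)\lesssim(\log m)^{1+\theta-\beta}.$$

Take $m_j=2^{2^j}$. The series
$$f=(I-G_2)f+\sum_{j\ge0}(G_{m_j}-G_{m_{j+1}})f$$
converges in $L^2(\pi)$. Since $\beta>1+\theta$, the values of $N_\infty^{1/2}$ on its terms are summable. Hence $N_\infty(f)<\infty$, and Lemma 4.1 applies. ∎

## 5. On the sharpness of the bounds

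We first construct examples in Hilbert space and then transfer them to Gibbs samplers.

A *configuration* consists of a real Hilbert space, a vector $h$, and orthogonal projections $P_1,\dots,P_d$ whose ranges intersect in $\{0\}$. A complex space is regarded as real by taking the real part of its inner product. The *moments* of a configuration are the numbers $\langle h,P_{i_1}\cdots P_{i_k}h\rangle$ for $k\ge0$. The moments of an observable of a Gibbs sampler are defined in the same way. Each $\|U^kh\|^2$ is a finite linear combination of moments.

**Lemma 5.1.** *Any finite set of moments of a configuration can be approximated arbitrarily well by those of a linear observable of a nondegenerate centred Gaussian target with $d$ blocks. Moreover, there is one target $\pi_*$ on $\mathbb N^d$, positive at every point, whose centred observables approximate all configurations in this sense.*

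*Proof.* *Step 1: finite dimension.* Consider moments of length at most $m$. Let $H_0$ be the span of the vectors $P_{i_1}\cdots P_{i_k}h$ with $k\le m$. Replace $\operatorname{Im}P_i$ by its intersection with $H_0$. This changes none of these vectors.

Enlarge $H_0$ by one orthogonal direction, so that the orthogonal complements $F_i$ of the new ranges are nonzero. The ranges intersect trivially, so $h=\sum_ib_i$ for some $b_i\in F_i$.

*Step 2: a Gaussian target.* On $F=F_1\times\dots\times F_d$ define
$$J_\varepsilon x=\Big(\sum_ix_i,\ \varepsilon x\Big)\in H_0\oplus F.$$
Take the target with density proportional to $\exp(-\|J_\varepsilon x\|^2/2)$. Then $J_\varepsilon x$ is standard Gaussian on $J_\varepsilon F$. Thus $y\mapsto\langle y,J_\varepsilon\,\cdot\,\rangle$ is an isometry from $J_\varepsilon F$ onto the linear observables.

The $i$th Gibbs update redraws the component of $J_\varepsilon x$ in $J_\varepsilon F_i$. It therefore acts on $y$ by projection onto $(J_\varepsilon F_i)^\perp$, as in Amit (1991). As $\varepsilon\to0$, we have $J_\varepsilon b\to(h,0)$, and the projection onto $J_\varepsilon F_i$ tends to the projection onto $F_i\oplus\{0\}$. So the moments converge, which proves the first claim.

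*Step 3: a finite target.* Choose increasing finite partitions of each $F_i$ that generate its Borel sets and have cells of positive Lebesgue measure. Replace each component by its cell, and replace the observable by its conditional expectation given all the cells. By martingale convergence, the conditional expectations given the cells of the other components converge strongly to the Gibbs updates. The moments again converge. We obtain finite, everywhere positive targets with centred observables.

*Step 4: one target.* The moment families of configurations form a subset of a countable product of real lines. Choose a dense sequence in this subset, with each term repeated infinitely often. By Step 3, approximate the $k$th term within $1/k$, for lengths at most $k$, by a finite target $\pi_k$ and an observable $f_k$.

Place $\pi_k$ on a box $B_k=B_{k,1}\times\dots\times B_{k,d}$, where $(B_{k,i})_k$ partitions $\mathbb N$ for each $i$. No coordinate line meets two boxes.

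Given numbers $\delta_k>0$, choose a finite measure $\nu$ that is positive exactly off the boxes and gives mass at most $\delta_k$ to the union of the lines meeting $B_k$. This is possible because each point lies in at most $d$ of these unions. Put
$$\pi_*\propto\sum_k2^{-k}\pi_k+\nu.$$

An update from $B_k$ leaves the box with probability at most $2^k\delta_k/\min\pi_k$. Conditionally on staying, it is the update for $\pi_k$. For sufficiently small $\delta_k$, the centred function $\pi_*(B_k)^{-1/2}f_k\mathbf 1_{B_k}$ therefore has moments within $1/k$ of those of $f_k$, up to length $k$. ∎

The next lemma shows that the whole sector allowed by Lemma 3.2 is available.

**Lemma 5.2.** *Let $A$ be injective, with $W(A)\subset\Sigma_{\omega_d}$ and $\|A\|\le\sin^2(\pi/d)$. There are an isometry $\Gamma$ and orthogonal projections $P_1,\dots,P_d$, whose ranges intersect trivially, such that*
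$$T\Gamma=\Gamma(I-A)^d,\qquad\mathcal E(\Gamma u)\lesssim\operatorname{Re}\langle Au,u\rangle,\qquad\|T^k\Gamma Au\|\lesssim\frac{\|u\|}{k+1}.$$

*Proof.* Let $\zeta=e^{2\pi i/d}$ and $Z=I-A$. Put
$$E_\pm=\frac1{4\sin(\pi/d)}\Big(\frac{\operatorname{Re}A}{\cos\omega_d}\mp\frac{A-A^*}{2i\sin\omega_d}\Big),\qquad E_0=I-E_+-E_-,$$
omitting the second term in the bracket when $d=2$. The hypotheses make these three operators positive semidefinite. Since $1-\zeta=2\sin(\pi/d)e^{-i\omega_d}$, we have $Z=E_0+\zeta E_++\bar\zeta E_-$.

On the sum of three copies of the space, define
$$\Gamma u=(E_0^{1/2}u,E_+^{1/2}u,E_-^{1/2}u),\qquad\Omega=\operatorname{diag}(1,\zeta,\bar\zeta),\qquad P_j=\Omega^{-j}\Gamma\Gamma^*\Omega^j.$$
Then $\Gamma$ is an isometry, and $Z=\Gamma^*\Omega\Gamma$ is a contraction. By induction, $P_j\cdots P_1\Gamma=\Omega^{-j}\Gamma Z^j$. Taking $j=d$ proves the first assertion.

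For the second,
$$\mathcal E(\Gamma u)\le\sum_j\|\Gamma u-\Omega^{-j}\Gamma u\|^2\le4d\,\langle(E_++E_-)u,u\rangle\lesssim\operatorname{Re}\langle Au,u\rangle.$$

Every $a\in W(A)$ has $|a|\le\cos\omega_d$, so $1-|1-a|^2\ge|a|\cos\omega_d$. Thus $Z$ is Stolz, and Lemma 2.1 gives the third assertion.

Finally, a vector in all the ranges has the form $\Gamma u$ with $Z^du=u$. Then $Au=Z^{dk}Au\to0$, and injectivity gives $u=0$. ∎

For $\beta\ge0$ put $b_\beta(k)=(k+1)^{1/2}(\log(k+2))^{\beta/2}$. Splitting the sum where $4^j$ passes $k+1$ gives
$$\sum_{j\ge0}(j+1)^{-\beta/2}\min\Big(2^{-j},\frac{2^j}{k+1}\Big)\lesssim\frac1{b_\beta(k)}.\tag{14}$$
In both examples below, $J=\lfloor\log_4n\rfloor$.

**Example 5.3.** Identify $\ell^2(\{0,1,\dots\})$, with basis $(e_j)$, with the Hardy space of the disc. For $0\le\gamma\le\theta/2$, let $C_\gamma$ be the Toeplitz operator with symbol
$$(1-z)^\gamma(1-\bar z)^{-\gamma}=e^{i\gamma(t-\pi)},\qquad z=e^{it},\quad0<t<2\pi.$$
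Then $\|C_\gamma\|\le1$, $W(C_\gamma)\subset\Sigma_{\pi\gamma}$ and $\operatorname{Re}C_\gamma\ge\cos(\pi\gamma)I$. Its inverse is bounded and has the last two properties as well.

Write $(1-z)^{-\gamma}=\sum_kp_kz^k$. The coefficients are nonnegative, and they are square summable because $\gamma<1/2$. They satisfy $\sum_{k\le j}p_k\asymp(j+1)^\gamma$. Put
$$x_j=\sum_{k\ge0}p_ke_{j+k},\qquad y_j=\sum_{k=0}^jp_ke_{j-k}.$$
Multiplying $z^j(1-z)^{-\gamma}$ by the symbol and discarding negative frequencies gives $C_\gamma x_j=y_j$. Note that $x_j$ is supported on indices at least $j$, and $y_j$ on indices at most $j$.

Now take $\gamma=\theta/2$, so that $\pi\gamma=\omega_d$. Let $\Delta e_j=2^{-j}e_j$, and apply Lemma 5.2 to
$$A=\varepsilon\,\Delta C_\gamma^{-1}\Delta$$
with a small $\varepsilon=\varepsilon(d)>0$. We have
$$\Delta x_j=\varepsilon^{-1}A\Delta^{-1}y_j,\qquad\|\Delta x_j\|\lesssim2^{-j},\qquad\|\Delta^{-1}y_j\|\lesssim2^j.$$
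Hence $\|T^k\Gamma\Delta x_j\|\lesssim\min(2^{-j},2^j/(k+1))$. By (14), the vector
$$h=\Gamma\sum_{j\ge0}(j+1)^{-\beta/2}\Delta x_j$$
satisfies
$$\|T^kh\|\lesssim1/b_\beta(k)\qquad\text{for all }k\ge0.\tag{15}$$

The $j$th coordinate of $\Gamma^*h$ is $2^{-j}c_j$, where
$$c_j=\sum_{i\le j}(i+1)^{-\beta/2}p_{j-i}\gtrsim(j+1)^{\gamma-\beta/2}.$$
Let $u=\sum_{j\le J}2^jc_je_j$ and $s=\sum_{j\le J}c_j^2$. Then $\langle h,\Gamma u\rangle=s$, while $\mathcal E(\Gamma u)\lesssim\|\Delta u\|^2=s$ and $\|u\|^2/n\le s$. Therefore
$$V_n(R,h)\asymp N_n(h)\gtrsim\sum_{j\le J}(j+1)^{\theta-\beta}.\tag{16}$$

**Example 5.4.** To concentrate the loss at a single time $n$, we add one slow coordinate. Let $d\ge3$, fix $0\le\gamma<\theta/2$, and keep the notation $C_\gamma,x_j,y_j,\Delta$.

The vector $y=\sum_{j\le J}y_j$ has $i$th coordinate $\sum_{k\le J-i}p_k$ for $i\le J$. Hence $\|y\|\asymp(J+1)^{\gamma+1/2}$. Put $v=y/\|y\|$, and define on $\ell^2\oplus\mathbb C$
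$$B(x,t)=\big(C_\gamma^{-1}x,\ t+\eta\langle x,v\rangle\big),\qquad\Delta_n(x,t)=(\Delta x,\ n^{-1/2}t),\qquad A=\varepsilon\Delta_nB\Delta_n.$$
For $\eta=0$, the set $W(B)$ lies in $\Sigma_{\pi\gamma}\cap\{\operatorname{Re}z\ge\cos\pi\gamma\}$. Since $\pi\gamma<\omega_d$, we can fix $\eta,\varepsilon\in(0,1)$, independent of $n$, for which Lemma 5.2 applies.

For $j\le J$ let
$$g_j=\varepsilon^{-1}A(\Delta^{-1}y_j,0)=\big(\Delta x_j,\ \eta n^{-1/2}\langle y_j,v\rangle\big).$$
Then $\|g_j\|\lesssim2^{-j}$. As before, $h=\Gamma\sum_{j\le J}g_j$ satisfies (15) with $\beta=0$, uniformly in $n$.

The last coordinate of $\Gamma^*h$ is $\eta n^{-1/2}\|y\|$. The operator $I-A^*$ multiplies the last coordinate of any vector by $1-\varepsilon/n$. Since $\Gamma^*T^{*n}\Gamma=(I-A^*)^{dn}$,
$$\sqrt n\,\|T^{*n}h\|\ge(1-\varepsilon/n)^{dn}\,\eta\|y\|\gtrsim(\log n)^{\gamma+1/2}.\tag{17}$$

*Proof of sharpness in Theorem 1.2.* Example 5.3 with $\beta=0$ gives $V_n(T,h)\lesssim\log n$ and $V_n(R,h)\gtrsim(\log n)^{1+\theta}$. By (9),
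$$\frac{V_n(T^*,h)}{V_n(R,h)}\gtrsim\frac{V_n(R,h)}{V_n(T,h)}\gtrsim(\log n)^\theta.$$
Lemma 5.1 transfers these inequalities to a Gaussian target and a linear observable. ∎

*Proof of Theorem 1.3(2) and of sharpness in Theorem 1.1.* We work with the target $\pi_*$. Let $\mathcal B_\beta$ be the Banach space of real $f\in L_0^2(\pi_*)$ for which the norm $\sup_{k\ge0}b_\beta(k)\|T^kf\|$ is finite.

Fix $n\ge2$ and a configuration satisfying (15). Lemma 5.1 gives $g\in L^2_0(\pi_*)$ such that $\|T^kg\|\lesssim1/b_\beta(k)$ for $k\le n$, and
$$V_n(R,g)\ge\tfrac12V_n(R,h),\qquad\|T^{*n}g\|\ge\tfrac12\|T^{*n}h\|.$$
To control later times, put $f_n=g-T^ng$. For $k\le2n$, monotonicity gives $\|T^kf_n\|\lesssim1/b_\beta(k)$. For $k>2n$, Lemma 2.1 gives
$$\|T^kf_n\|\le\|T^{k-n}(I-T^n)\|\,\|T^ng\|\lesssim\frac n{k\,b_\beta(n)}\lesssim\frac1{b_\beta(k)}.$$
So $(f_n)$ is bounded in $\mathcal B_\beta$. Moreover, $\sqrt n\|T^ng\|\lesssim1$. Passing from $g$ to $f_n$ therefore changes both $N_n(\cdot)^{1/2}$ and $\sqrt n\|T^{*n}\cdot\|$ by $O(1)$.

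For Theorem 1.3(2), use Example 5.3 with $\beta=1+\theta=2-2/d$. By (16), $N_n(f_n)\to\infty$. The uniform boundedness principle gives $f\in\mathcal B_\beta$ with $N_\infty(f)=\infty$. This $f$ satisfies (2), and by Lemma 4.1 its CLT fails under every scan.

For Theorem 1.1(2), let $a<1-1/d$. Use Example 5.4 with $\gamma+1/2>a$, which is possible because $(\theta+1)/2=1-1/d$. By (17) and uniform boundedness, some $f\in\mathcal B_0$ satisfies
$$\sup_{n\ge2}\sqrt n\,(\log n)^{-a}\|T^{*n}f\|=\infty.$$

For Theorem 1.1(3), take two lines in the plane at an angle $\phi$ with $\sin^2\phi=1/n$. Let $P_1$ project onto the first line and $P_2=\dots=P_d$ onto the second. A unit vector $h\in\ker P_1$ satisfies
$$\|T^{*n}h\|=\sin\phi\,\cos^{2n-1}\phi\gtrsim n^{-1/2}.$$
Approximate this configuration by $g\in L_0^2(\pi_*)$, and replace $g$ by $g-P_1g$, which is an arbitrarily small change. It follows that $T^{*n}$ has norm $\gtrsim n^{-1/2}$ on $\ker P_1\subset L^2_0(\pi_*)$.

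Uniform boundedness gives $f\in\ker P_1$ with $\sup_n\sqrt n\,(\log n)\|T^{*n}f\|=\infty$. Then $Tf=0$, but $\|T^{*n}f\|$ is not $O(n^{-\alpha})$ for any $\alpha>1/2$. ∎

By Theorem 1.2, the accumulated errors of two deterministic scans differ by a factor $O((\log n)^{2-4/d})$, and opposite scans attain this order. We have not determined the sharp order for other pairs.

**Open problem 5.5.** How does the best exponent in this comparison depend on the two permutations?

## References

Amit, Y. (1991). On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. *J. Multivariate Anal.* **38**, 82–99.

Badea, C., Grivaux, S. and Müller, V. (2012). The rate of convergence in the method of alternating projections. *St. Petersburg Math. J.* **23**, 413–434.

Badea, C. and Seifert, D. (2016). Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory* **205**, 133–148.

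Bednorz, W., Łatuszyński, K. and Latała, R. (2008). A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. *Electron. Commun. Probab.* **13**, 85–98.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. *Mem. Amer. Math. Soc.* **139**, no. 664.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Probab.* **35**. arXiv:2304.02109.

Crouzeix, M. and Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* **38**, 649–655.

Cuny, C. and Lin, M. (2016). Limit theorems for Markov chains by the symmetrization method. *J. Math. Anal. Appl.* **434**, 52–83.

Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France* **127**, 25–41.

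Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

Kato, T. (1961). Fractional powers of dissipative operators. *J. Math. Soc. Japan* **13**, 246–274.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104**, 1–19.

Kwon, Y. (2026). Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Le Merdy, C. (2014). $H^\infty$ functional calculus and square function estimates for Ritt operators. *Rev. Mat. Iberoam.* **30**, 1149–1190.

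Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Maxwell, M. and Woodroofe, M. (2000). Central limit theorems for additive functionals of Markov chains. *Ann. Probab.* **28**, 713–724.

McIntosh, A. (1972). On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proc. Amer. Math. Soc.* **32**, 430–434.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* **33**, 798–815.

Qin, Q. (2022). Analysis of two-component Gibbs samplers using the theory of two projections. arXiv:2201.12500.

Reich, S. and Zalas, R. (2023). Polynomial estimates for the method of cyclic projections in Hilbert spaces. *Numer. Algorithms* **94**, 1217–1242.

Swartworth, W., Needell, D., Ward, R., Kong, M. and Jeong, H. (2023). Nearly optimal bounds for cyclic forgetting. *Advances in Neural Information Processing Systems* **36**.

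Varadhan, S. R. S. (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 273–285.
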